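\documentclass[12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{example}{Example}[subsection]
\newtheorem{remark}{Remark}[subsection]
\newtheorem{stheorem}{Theorem}[section]
\newtheorem{sexample}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\boldsymbol{\theta}}

\title[Order preserving estimation under dependence]{Order Preserving Estimation of Several Location/Scale Parameters Under Dependent Errors and Bowl-Shaped Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{\textbf{Abstract}}
We ask whether $k$ ordered location/scale parameters can be estimated so that the estimates obey the order and no component has larger risk than its unrestricted best equivariant estimator. For a simple order we show that they can, for any $k$ and a general bowl-shaped loss, if the known joint density of the errors satisfies two monotonicity assumptions. These assumptions allow skewed, unequal and dependent errors, including nested random effects with arbitrary log-concave densities. The estimator is a max--min of the Pitman estimators of blocks of adjacent populations. The result follows from a stronger one: every monotone equivariant estimator of a component that lies between two Stein-type bounds is at least as good as the unrestricted estimator. We also determine the partial orders for which the question has a positive answer for all independent log-concave errors and all our losses. They are exactly the disjoint unions of chains.

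\medskip\noindent\textbf{Keywords:} Component-wise domination; Dependent errors; Isotonic regression; Partial order; Pitman estimator; Total positivity.

\section{\textbf{Introduction}}

In a dose--response experiment, the responses $\theta_1,\dots,\theta_k$ at increasing doses are often known to satisfy $\theta_1\le\dots\le\theta_k$. Two demands are then natural. The reported estimates should be in the right order. Also, since each estimate may be used on its own, none should be less accurate than it would have been had the order been ignored. The errors in such an experiment need not be normal, and they are dependent when units share a litter, a batch or a laboratory. General accounts of estimation under order restrictions are given by \citet{RWD} and \citet{vE}.

For independent normal errors, isotonic regression meets both demands. \citet{Lee81} proved this for squared error, and \citet{Kelly} for every non-decreasing function of the absolute error. \citet{HP} treated elliptically symmetric errors with a diagonal scale matrix, and gave other improved procedures for non-diagonal matrices. For a tree order with many populations, isotonic regression can increase the risk of a component \citep{Lee88}.

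Outside elliptical models, the published results known to us concern few populations, particular components or particular distributions. \citet{KS} improved the best location/scale equivariant estimator (BLEE/BSEE) of the smallest parameter of independent families with monotone likelihood ratio. \citet{Il} considered the middle one of three parameters, \citet{VMS} considered $k$ exponential populations, and \citet{HK} considered the smaller of two means. \citet{GMa,GMb} allowed a general loss and a dependent bivariate density. In the second of these papers they use the method of \citet{Stein} to improve an equivariant estimator by truncation, and they raise the problem of extending the study to $k$ parameters.

There is an obstacle to such an extension. Stein's method shows that it is safe to raise an estimator of $\theta_i$ towards an estimator pooled over population $i$ and populations below it, or to lower it towards one pooled over population $i$ and populations above it. But isotonic regression and its relatives also pool populations from both sides of $i$. Whether such a pooled value is too high or too low depends on the unknown parameters and, outside the normal model, on the data as well.

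We show that these two-sided pooled values need not be analysed at all. Let $T_{ab}$ be the estimator of \citet{Pitman} for a common location of populations $a,\dots,b$. We assume that each $T_{ab}$ is a monotone function of the data, and that, given the data of a block, the remaining data increase stochastically with a common shift of the parameters. The precise conditions are (A1) and (A2) below. For a bowl-shaped loss satisfying (C1) and (C2), we prove that \emph{every} monotone equivariant estimator $\delta$ with
\[
\min_{b\ge i}T_{ib}\ \le\ \delta\ \le\ \max_{a\le i}T_{ai}
\]
estimates $\theta_i$ at least as well as the unrestricted estimator $T_{ii}$ (Theorem \ref{main}). It follows that the estimators $\max_{a\le i}\min_{b\ge i}T_{ab}$ meet both demands (Theorem \ref{order}). The assumptions hold for large non-normal families with positive or negative dependence (Theorem \ref{suff}). The risk inequalities of Lee and Kelly are special cases.

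We then show that the simple order is essential. For every partial order that is not a disjoint union of chains, there are independent log-concave errors for which, under a zero--one loss, no estimator of any kind meets both demands (Theorem \ref{poset}).

Several ingredients are borrowed. The max--min formula is that of isotonic regression; see \citet{RW} for its use with other block statistics. Truncation along nested models was used for variance estimation by \citet{GD}. The translation of an equivariant estimator into a test appears in \citet{Huber}. Our likelihood ratio condition \eqref{LR} is the $k$-variate form of a condition of \citet{GMb}. The new step is to stop at the first one-sided block that justifies a move, and to control all the remaining data by monotonicity alone.

Section \ref{loc} treats location parameters and Section \ref{scale} treats scale parameters. Section \ref{neg} contains the impossibility results, and Section \ref{end} lists what remains open.

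\section{\textbf{Improved Estimators for Location Parameters}}\label{loc}

Let $X=(X_1,\dots,X_k)$, where $X_j\in\R^{n_j}$ is the sample from population $j$, and let $N=\sum_jn_j$. We write $\one$ for a vector of ones of the length required by the context. The model is
\[
X_j=\theta_j\one+Z_j,\qquad \bt=(\theta_1,\dots,\theta_k)\in\Theta_0=\{\bt:\theta_1\le\dots\le\theta_k\},
\]
where $Z=(Z_1,\dots,Z_k)$ has a known probability density function (pdf) $f$ on $\R^N$. We also write $\bt$ for the vector in $\R^N$ in which $\theta_j$ is repeated $n_j$ times. The scalar coordinates of $z\in\R^N$ are denoted by $z^{(l)}$, and inequalities between vectors are coordinate-wise.

A \emph{block} is a set of populations $B=[a,b]=\{a,\dots,b\}$. We write $x_B$ for the corresponding part of $x$, and $f_B(x_B)=\int f(x_B,y)\,dy$ for the marginal pdf, which we assume to be finite everywhere. A real Borel function $\delta$ is \emph{equivariant} if $\delta(x+c\one)=\delta(x)+c$ for all $x$ and $c$. It is \emph{monotone} if $\delta(x)\le\delta(y)$ whenever $x\le y$.

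The risk of $\delta$ as an estimator of $\theta_i$ is $R_i(\bt,\delta)=E_{\bt}W(\delta(X)-\theta_i)$, where $W:\R\to[0,\infty)$ satisfies the following conditions.

\medskip\noindent\textbf{(C1):} $W(0)=0$, $W$ is continuous at $0$, non-increasing on $(-\infty,0]$ and non-decreasing on $[0,\infty)$.

\smallskip\noindent\textbf{(C2):} For each $l$, the function $\varrho_l(c)=EW(Z^{(l)}-c)$ is finite on $\R$ and is neither non-increasing nor non-decreasing.

\medskip
Convexity and symmetry are not required. The second part of (C2) only excludes degenerate problems. It holds if $W(v)\to\infty$ as $|v|\to\infty$, and also for the zero--one loss $W(v)=I(|v|>c)$, $c>0$. For strict inequalities we use one more condition. Its second alternative is meant for scale problems.

\medskip\noindent\textbf{(C3):} $W(v)$ is a strictly convex function of $v$, or a strictly convex function of $e^v$.

\medskip
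Let $\mu^+$ be the Stieltjes measure of $W$ on $(0,\infty)$, and let $\mu^-$ be that of $-W$ on $(-\infty,0)$. For all but countably many $v$,
\begin{equation}\label{layer}
W(v)=\mu^+(\{u:u<v\})+\mu^-(\{u:u>v\}).
\end{equation}
For a block $B$, define
\[
h_B^{\pm}(x)=\int f_B(x+u\one)\,\mu^{\pm}(du),\qquad
r_B(d\,|\,x)=\int_{-\infty}^{\infty} W(d-s)f_B(x-s\one)\,ds .
\]
We omit the subscript when $B=[1,k]$, and we use the convention $0\cdot\infty=0$. Up to normalisation, $r_B$ is the posterior risk for a common location of the block under the uniform prior.

\begin{lemma}\label{rep}
Suppose that (C1) and (C2) hold.

(i) If $\delta$ is equivariant, then its level sets are Lebesgue null and, when $\theta_i=0$,
\begin{equation}\label{risk}
R_i(\bt,\delta)=\int_{\{\delta>0\}}h^+(x-\bt)\,dx+\int_{\{\delta<0\}}h^-(x-\bt)\,dx .
\end{equation}

(ii) For almost every $x$, the function $r_B(\cdot\,|\,x)$ is finite and locally absolutely continuous, with derivative $h_B^+(x-d\one)-h_B^-(x-d\one)$ at almost every $d$.

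(iii) Under (C3), for almost every $x$, $h_B^+(x)$ and $h_B^-(x)$ are equal only if both are zero.
\end{lemma}

\begin{proof}
(i) A level set of $\delta$ meets each line parallel to $\one$ in one point, so it is null. By \eqref{layer} and Tonelli's theorem,
\[
R_i(\bt,\delta)=\int P_{\bt}(\delta(X-u\one)>0)\,\mu^+(du)+\int P_{\bt}(\delta(X-u\one)<0)\,\mu^-(du).
\]
Since $X-u\one$ has pdf $f(x-\bt+u\one)$, this is \eqref{risk}.

(ii) Using \eqref{layer} and substituting $t=s+u$, we get
\[
r_B(d\,|\,x)=\int_{-\infty}^d h_B^+(x-t\one)\,dt+\int_d^\infty h_B^-(x-t\one)\,dt .
\]
It remains to prove finiteness. Let $l$ be a coordinate of the block. The integral of $r_B(-c\,|\,x)$ over the hyperplane $\{x^{(l)}=0\}$ is $\varrho_l(c)<\infty$. So for almost every $x$ in this hyperplane, $r_B(d\,|\,x)$ is finite at all integers $d$. It is then finite for all $d$, because $W(v)\le W(v_1)+W(v_2)$ when $v_1\le v\le v_2$. Finally, $r_B(d\,|\,x+c\one)=r_B(d-c\,|\,x)$.

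(iii) Consider a line parallel to $\one$ on which (ii) holds. If $f_B$ has integral zero along the line, then $r_B=0$, so $h_B^{\pm}=0$ almost everywhere on it. Otherwise $r_B$ is strictly convex in $d$ or in $e^d$, and its derivative vanishes at no more than one point. Now apply Fubini's theorem.
\end{proof}

We make the following two assumptions on the model.

\medskip\noindent\textbf{(A1):} For every block $B=[a,b]$ there is a monotone equivariant function $T_B=T_{ab}$ of $x_B$ such that, almost everywhere,
\[
h_B^+\le h_B^-\ \text{ on }\{T_B>0\},\qquad h_B^+\ge h_B^-\ \text{ on }\{T_B<0\}.
\]

\smallskip\noindent\textbf{(A2):} For every block $B\ne[1,k]$ with at least two populations and every $x$, the distribution with pdf
\[
y\longmapsto \frac{f((x,y)+u\one)}{f_B(x+u\one)}
\]
is stochastically non-increasing in $u$ on the set $\{u:f_B(x+u\one)>0\}$. That is, the probability that it gives to any increasing Borel set is non-increasing in $u$.

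\medskip
The distribution in (A2) is that of $Z_{B^c}-u\one$ given $Z_B=x+u\one$. Thus (A2) always holds for independent samples, and it is vacuous when $k=2$.

By Lemma \ref{rep}(ii), the inequalities in (A1) say that $r_B(d\,|\,x)$ is non-increasing for $d\le T_B(x)$ and non-decreasing for $d\ge T_B(x)$. So $T_B$ is the Pitman estimator of a common location of the block, and \eqref{risk}, applied to the block, shows that it is best equivariant for that problem. If $W(v)$ is convex in $v$ or in $e^v$, then (A1) asks only that this estimator have a monotone version.

In particular, $T_{ii}$ is the BLEE of $\theta_i$ based on the $i$th sample, and its risk is finite by (C2). When all $n_j=1$, or when the samples are independent, it is also the unrestricted BLEE based on all the data.

\subsection{\textbf{Estimation of a Single Location Parameter $\theta_i$}}

Define the Stein-type bounds
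\[
\underline{T}_i=\min_{i\le b\le k}T_{ib},\qquad \overline{T}_i=\max_{1\le a\le i}T_{ai}.
\]

\begin{theorem}\label{main}
Suppose that (C1), (C2), (A1) and (A2) hold. Let $\delta$ be any monotone equivariant estimator with $\underline{T}_i\le\delta\le\overline{T}_i$. Then
\begin{equation}\label{dom}
R_i(\bt,\delta)\le R_i(\bt,T_{ii})
\end{equation}
whenever $\theta_j\le\theta_i$ for all $j<i$ and $\theta_j\ge\theta_i$ for all $j>i$. In particular, \eqref{dom} holds on $\Theta_0$. Under (C3), it is strict at each such $\bt$ for which $P_{\bt}(\delta\ne T_{ii})>0$.
\end{theorem}

\begin{proof}
By equivariance we may take $\theta_i=0$. Put
\[
A=\{x:T_{ii}<0<\delta\},\qquad A'=\{x:\delta<0<T_{ii}\}.
\]
Outside $A\cup A'$, the integrands in \eqref{risk} for $\delta$ and for $T_{ii}$ agree almost everywhere. So it is enough to prove
\begin{align}
\int_A h^+(x-\bt)\,dx&\le\int_A h^-(x-\bt)\,dx,\label{up}\\
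\int_{A'} h^-(x-\bt)\,dx&\le\int_{A'} h^+(x-\bt)\,dx.\label{down}
\end{align}
Both right-hand sides are finite, since they are at most $R_i(\bt,T_{ii})$.

On $A$ we have $\overline{T}_i>0>T_{ii}$, so $T_{ai}>0$ for some $a<i$. We partition $A$ according to the largest such $a$. Fix $a<i$, let $B=[a,i]$, and define
\[
C_a=\{x_B:\ T_{ii}<0,\ \ T_{a'i}\le0\text{ for }a<a'<i,\ \ T_{ai}>0\}.
\]
All the conditions defining $C_a$ involve $x_B$ only. The set $A$ is the disjoint union of the sets $A_a=\{x:x_B\in C_a,\ \delta(x)>0\}$.

Fix $x_B\in C_a$ and write $z=x_B-\bt_B$. For those $u$ with $f_B(z+u\one)>0$, let
\[
p(u)=\int I\big(\delta(x_B,\,y+\bt_{B^c})>0\big)\,\frac{f((z,y)+u\one)}{f_B(z+u\one)}\,dy .
\]
If $B=[1,k]$, let $p(u)=I(\delta(x_B)>0)$. By Tonelli's theorem,
\[
\int_{A_a}h^{\pm}(x-\bt)\,dx=\int_{C_a}J^{\pm}(x_B)\,dx_B,
\qquad J^{\pm}(x_B)=\int p(u)f_B(z+u\one)\,\mu^{\pm}(du).
\]

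Since $\delta$ is monotone, $p(u)$ is the probability of an increasing set. By (A2), it is non-increasing in $u$. Hence there is a number $p_0\in[0,1]$, depending on $x_B$, such that $p(u)\le p_0$ for $u>0$ and $p(u)\ge p_0$ for $u<0$, wherever $p$ is defined.

Since $\bt_B\le0$ and $T_B$ is monotone, $T_B(z)\ge T_B(x_B)>0$. By (A1), for almost every $x_B\in C_a$,
\begin{equation}\label{key}
J^+(x_B)\le p_0\,h_B^+(z)\le p_0\,h_B^-(z)\le J^-(x_B).
\end{equation}
Integrating over $C_a$ and summing over $a$ proves \eqref{up}.

For \eqref{down}, partition $A'$ according to the smallest $b>i$ with $T_{ib}<0$, and take $B=[i,b]$. Now $\bt_B\ge0$, so $T_B(z)\le T_B(x_B)<0$ and $h_B^-(z)\le h_B^+(z)$ almost everywhere. The conditional probability of the decreasing set $\{\delta<0\}$ is non-decreasing in $u$. Thus \eqref{key} holds with the superscripts $+$ and $-$ exchanged. This proves \eqref{down}, and hence \eqref{dom}.

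Finally, suppose that (C3) holds and $P_{\bt}(\delta>T_{ii})>0$. The measure $\mu=\mu^++\mu^-$ gives positive mass to every non-empty open interval, so
\[
\int_A(h^++h^-)(x-\bt)\,dx=E_{\bt}\,\mu(\{u:T_{ii}<u<\delta\})>0 .
\]
Therefore, for some $a$, we have $J^++J^->0$ on a subset of $C_a$ of positive measure. By Lemma \ref{rep}(iii), $h_B^+(z)<h_B^-(z)$ almost everywhere on this subset. If $p_0>0$, the middle inequality of \eqref{key} is strict. If $p_0=0$, then $J^+=0<J^-$. Hence \eqref{up} is strict. In the same way, $P_{\bt}(\delta<T_{ii})>0$ makes \eqref{down} strict.
\end{proof}

\begin{remark}
If $\delta$ is an arbitrary monotone equivariant estimator, the theorem applies to its truncation $\max\{\underline{T}_i,\min\{\delta,\overline{T}_i\}\}$. Monotonicity cannot be omitted. Take three independent standard normal errors, $i=2$, $\bt=0$ and squared error loss. Every equivariant $\delta$ has risk $1/3+E(\delta-\bar X)^2$. The estimator that chooses whichever of $\underline{T}_2$ and $\overline{T}_2$ is farther from $\bar X$ therefore has larger risk than $X_2$.
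\end{remark}

We now give conditions on $f$ alone that imply (A1) and (A2). A function $F\ge0$ is \emph{multivariate totally positive of order two} (MTP$_2$) if $F(x)F(y)\le F(x\wedge y)F(x\vee y)$ for all $x,y$. Products of MTP$_2$ functions are MTP$_2$, and so is $\phi(v-w)$ when $\phi$ is log-concave. We use the following published results.
\begin{itemize}
\item Integrating out variables preserves the MTP$_2$ property. If two pdfs satisfy $g(y)g'(y')\le g(y\wedge y')g'(y\vee y')$ for all $y,y'$, then $g$ is stochastically smaller than $g'$ \citep{KR}.
\item Integrating out variables preserves log-concavity \citep{Prekopa}.
\item A vector of independent variables with log-concave pdfs, conditioned on its sum, is stochastically non-decreasing in that sum \citep{Efron}.
\end{itemize}

\begin{theorem}\label{suff}
Suppose that (C1) and (C2) hold.

(i) Assumption (A1) holds if, for every block $B$,
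\begin{equation}\label{LR}
f_B(y+u\one)f_B(x+u'\one)\le f_B(y+u'\one)f_B(x+u\one),\qquad x\le y,\ \ u'<u .
\end{equation}

(ii) Both \eqref{LR} and (A2) hold in each of the following cases.
\begin{itemize}
\item[(a)] The function $(s,z)\mapsto f(z-s\one)$ is MTP$_2$ on $\R^{N+1}$.
\item[(b)] $f(z)=g\big(\sum_l c_lz^{(l)}\big)\prod_l\phi_l(z^{(l)})$, where $c_l>0$, the $\phi_l$ are log-concave pdfs, and $g$ is bounded and log-concave.
\item[(c)] $Z$ is normal with mean zero and non-singular covariance matrix $\Sigma$, and $\Sigma_{BB}^{-1}\one\ge0$ and $\Sigma_{B^cB}\Sigma_{BB}^{-1}\one\le\one$ for every block $B$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Fix $B$. Integrating \eqref{LR} with respect to $\mu^+(du)\,\mu^-(du')$ gives
\[
h_B^+(y)h_B^-(x)\le h_B^-(y)h_B^+(x),\qquad x\le y.
\]
Let $S=\{h_B^+<h_B^-\}$ and $S'=\{h_B^+>h_B^-\}$. The last inequality shows that there are no $x\in S$ and $y\in S'$ with $x\le y$. For a coordinate $l$ of the block, Lemma \ref{rep}(i), applied to the block, gives
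\[
\varrho_l(c)=\int_{\{x^{(l)}>c\}}h_B^+(x)\,dx+\int_{\{x^{(l)}<c\}}h_B^-(x)\,dx .
\]
If $S$ or $S'$ were empty, $\varrho_l$ would be non-increasing or non-decreasing, contrary to (C2). Define
\[
T_B(y)=\sup_{x\in S}\ \min_l\,(y^{(l)}-x^{(l)}),
\]
where $l$ runs over the coordinates of the block. This function is monotone and equivariant. It is non-negative on $S$ and non-positive on $S'$. Since $T_B(y)\le T_B(y')+\|y-y'\|_\infty$ for all $y,y'$, it is finite and continuous. So (A1) holds.

(ii)(a) The function $(s,z_B)\mapsto f_B(z_B-s\one)$ is obtained from $f(z-s\one)$ by integrating out $z_{B^c}$, so it is MTP$_2$. Applying this to the points $(-u,y)$ and $(-u',x)$ gives \eqref{LR}. For $u'<u$ and any $x,y,y'$, the hypothesis also gives
\[
f((x,y)+u\one)\,f((x,y')+u'\one)\le f((x,y\wedge y')+u\one)\,f((x,y\vee y')+u'\one).
\]
After normalisation, the comparison theorem of Karlin and Rinott yields (A2).

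(b) Here $f_B(z)=g_B(c_B\cdot z)\prod\phi_l(z^{(l)})$, where the product is over the coordinates of the block and $g_B$ is log-concave by Pr\'ekopa's theorem. Each factor is a log-concave function of a linear form with non-negative coefficients. So each factor satisfies \eqref{LR}, and so does the product.

Let $Y$ have independent coordinates with the pdfs $\phi_l$ that lie outside the block, and let $q$ be the pdf of $c_{B^c}\cdot Y$. Given $Z_B=x+u\one$, the variable $V=c_{B^c}\cdot Z_{B^c}$ has pdf proportional to $g(c_B\cdot x+u\,c_B\cdot\one+v)\,q(v)$. As $g$ is log-concave, $V$ is stochastically non-increasing in $u$. Given also $V=v$, the distribution of $Z_{B^c}$ is that of $Y$ given $c_{B^c}\cdot Y=v$. This does not depend on $u$, and is stochastically non-decreasing in $v$ by Efron's theorem. Hence $Z_{B^c}$, and with it $Z_{B^c}-u\one$, is stochastically non-increasing in $u$.

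(c) The only term of $\log f_B(x+u\one)$ that involves both $x$ and $u$ is $-u\,x^{\top}\Sigma_{BB}^{-1}\one$. This gives \eqref{LR}. The distribution in (A2) is normal, with covariance matrix free of $u$ and mean $\Sigma_{B^cB}\Sigma_{BB}^{-1}x+u(\Sigma_{B^cB}\Sigma_{BB}^{-1}\one-\one)$. This mean is non-increasing in $u$.
\end{proof}

\subsection{\textbf{Order Preserving Estimation of $\theta_1,\dots,\theta_k$}}

\begin{theorem}\label{order}
Suppose that (C1), (C2), (A1) and (A2) hold, and define
\begin{equation}\label{maxmin}
\delta_i^*=\max_{1\le a\le i}\ \min_{i\le b\le k}T_{ab},\qquad i=1,\dots,k.
\end{equation}
Then $\delta_1^*\le\dots\le\delta_k^*$, and
\[
R_i(\bt,\delta_i^*)\le R_i(\bt,T_{ii})\qquad\text{for all }\bt\in\Theta_0\text{ and all }i .
\]
Under (C3), the inequality is strict whenever $P_{\bt}(\delta_i^*\ne T_{ii})>0$.
\end{theorem}

\begin{proof}
When $i$ increases, the maximum in \eqref{maxmin} is over a larger set and the minimum is over a smaller one. So the estimators are ordered. Maxima and minima of monotone equivariant functions are monotone and equivariant. Taking $b=i$ gives $\delta_i^*\le\overline{T}_i$, and taking $a=i$ gives $\delta_i^*\ge\underline{T}_i$. Now apply Theorem \ref{main}.
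\end{proof}

The Pitman estimator of a union of two blocks need not lie between those of its parts, so exchanging the maximum and minimum in \eqref{maxmin} may change the estimator. The same proof applies to the exchanged version, and to any fixed convex combination of the two.

\begin{remark}
Let all $n_j=1$. For $k=2$, condition \eqref{LR} for the block $[1,2]$ corresponds to the first alternatives in Theorems 2.1.2 and 2.2.2 of \citet{GMb}. The estimators $\delta_1^*=\min\{T_{11},T_{12}\}$ and $\delta_2^*=\max\{T_{22},T_{12}\}$ are then their truncations of the BLEEs at the bound belonging to $\theta_1=\theta_2$. For $k=3$, only one variable lies outside a block in (A2), and \eqref{LR} for $[1,3]$ orders its conditional pdfs in likelihood ratio. So for $k\le3$, condition \eqref{LR} alone gives both assumptions.
\end{remark}

\begin{example}[Nested random effects]\label{tree}
Attach independent random effects with arbitrary log-concave pdfs to the vertices of a finite rooted tree. Let $Y_v$ be the sum of the effects along the path from the root to $v$. Suppose that the coordinates of $Z$ are the values $Y_v$ at $N$ distinct vertices, assigned to the populations in any manner. Several independent trees are also allowed.

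The joint pdf of all the $Y_v$ is a product of log-concave functions of root values and of differences $y_v-y_w$. After replacing $y$ by $y-s\one$, every factor is a log-concave function of a difference of two variables. Integrating out the unobserved vertices shows that $f$ is of type (a). Its marginals are finite because they are log-concave. Thus Theorem \ref{order} applies for every loss satisfying (C1) and (C2).

This covers independent log-concave samples of unequal sizes and shapes, random walk errors, and multi-level designs. For instance, suppose that the observations fall into litters $G$, with litter effects of pdf $g$ and individual errors of pdfs $\phi_l$. Then
\[
f_B(z)=\prod_G\int g(v)\prod_l\phi_l(z^{(l)}-v)\,dv,
\]
where $l$ runs over the observations in $G$ that come from $B$. Under squared error loss,
\[
T_B(x)=\frac{\int s\,f_B(x-s\one)\,ds}{\int f_B(x-s\one)\,ds}
\]
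wherever the denominator is positive.
\end{example}

\begin{example}[Exponential errors]
Let all $n_j=1$, and let the $Z_j$ be independent exponential variables with means $\sigma_j$. Under squared error loss, \eqref{maxmin} becomes
\[
\delta_i^*=\max_{a\le i}\min_{b\ge i}\Big\{\min_{a\le j\le b}X_j-\Big(\sum_{j=a}^b\sigma_j^{-1}\Big)^{-1}\Big\},
\]
and $T_{ii}=X_i-\sigma_i$. For $k=2$, these are the improved estimators in Examples 2.1.3 and 2.2.3 of \citet{GMb}, which go back to \citet{VMS}.
\end{example}

\begin{example}[Normal errors]\label{normal}
In case (c), with all $n_j=1$ and $W$ symmetric, (A1) holds with
\[
T_B(x)=\frac{\one^{\top}\Sigma_{BB}^{-1}x}{\one^{\top}\Sigma_{BB}^{-1}\one},
\]
because, for $u>0$, the difference $f_B(x-u\one)-f_B(x+u\one)$ has the sign of $T_B(x)$. These estimators do not depend on $W$. Taking all the zero--one losses, we see that $|\delta-\theta_i|$ is stochastically no larger than $|X_i-\theta_i|$ for every $\delta$ in Theorem \ref{main}. For diagonal $\Sigma$, \eqref{maxmin} is the isotonic regression, and we recover the inequalities of \citet{Lee81} and \citet{Kelly}.

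Stationary autoregressive errors, with $\Sigma_{jl}=\sigma^2\rho^{|j-l|}$, belong to case (c) for every $\rho\in(-1,1)$. Indeed, for $a<b$ the vector $\Sigma_{BB}^{-1}\one$ is a positive multiple of $(1,1-\rho,\dots,1-\rho,1)$. The entries of $\Sigma_{B^cB}\Sigma_{BB}^{-1}\one$ are powers of $\rho$.
\end{example}

\begin{example}[Penalised estimators]
Theorem \ref{main} also gives more than the classical result for independent normal errors. Let all $n_j=1$ and $w_j=1/\operatorname{Var}(Z_j)$. For fixed $\gamma\ge0$, the nearly-isotonic regression $m$ of \citet{THT}, with weights $w_j$, minimises
\[
\frac12\sum_{j=1}^k w_j(X_j-m_j)^2+\gamma\sum_{j=1}^{k-1}(m_j-m_{j+1})^+ .
\]
Each $m_i$ is equivariant. It is monotone because the objective is submodular in $(m,X)$ and has a unique minimiser \citep{Topkis}. The optimality conditions are $w_j(X_j-m_j)=s_j-s_{j-1}$, where $0\le s_j\le\gamma$, $s_0=s_k=0$, and $s_j=0$ if $m_j<m_{j+1}$.

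Let $[a,i]$ be the longest block ending at $i$ on which $m_j\ge m_i$. Then $s_{a-1}=0$, so $\sum_{j=a}^iw_j(X_j-m_j)=s_i\ge0$. Hence $m_i\le T_{ai}\le\overline{T}_i$. Symmetrically, $m_i\ge\underline{T}_i$. By Example \ref{normal}, $|m_i-\theta_i|$ is stochastically no larger than $|X_i-\theta_i|$ on $\Theta_0$, for every $i$ and every $\gamma$.
\end{example}

\section{\textbf{Improved Estimators for Scale Parameters}}\label{scale}

Now let $X_j=\theta_jZ_j$, where $0<\theta_1\le\dots\le\theta_k$ and $Z$ has a known pdf on $(0,\infty)^N$. The loss in estimating $\theta_i$ by $d>0$ is $W(d/\theta_i)$. Taking logarithms coordinate-wise gives a location model with errors $\log Z$ and loss $\widetilde W(v)=W(e^v)$. If $T_{ab}$ are the block estimators of that model, put
\[
S_{ab}(x)=\exp T_{ab}(\log x).
\]
Then $S_{ab}$ is the BSEE of a common scale parameter of populations $a,\dots,b$.

\begin{stheorem}\label{sc}
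Suppose that $\widetilde W$ and $\log Z$ satisfy (C1), (C2), (A1) and (A2). Let $\delta$ be a monotone estimator with $\delta(cx)=c\,\delta(x)$ for all $c>0$, and
\[
\min_{b\ge i}S_{ib}\le\delta\le\max_{a\le i}S_{ai}.
\]
Then, at every ordered $\bt$, the risk of $\delta$ for estimating $\theta_i$ is at most that of $S_{ii}$. If $W$ is strictly convex, it is smaller whenever $P_{\bt}(\delta\ne S_{ii})>0$. These conclusions apply to each of the ordered estimators $\delta_i^*=\max_{a\le i}\min_{b\ge i}S_{ab}$.
\end{stheorem}

\begin{proof}
The function $y\mapsto\log\delta(e^y)$ satisfies the hypotheses of Theorem \ref{main}, and its risk under $\widetilde W$ is the risk of $\delta$. Strict convexity of $W$ is the second alternative in (C3) for $\widetilde W$. The logarithm commutes with maxima and minima, so Theorem \ref{order} gives the last statement.
\end{proof}

\begin{sexample}[Frailty models]
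The logarithm of a gamma, Weibull, lognormal or power-function variable has a log-concave pdf, for all values of the shape parameters. By Example \ref{tree}, (A1) and (A2) hold, under (C1) and (C2), for errors formed as nested products of such variables and their reciprocals.

For an explicit case, let $W(t)=(t-1)^2$ and $Z_j=G_j/G_0$. Here $G_0,\dots,G_k$ are independent gamma variables with unit scale and shapes $\alpha_0>2$ and $\alpha_1,\dots,\alpha_k>0$. The sum $V=\sum_{j=a}^bZ_j$ is independent of the ratios within the block. So $S_{ab}$ is $EV/EV^2$ times the block total, and
\[
\delta_i^*=(\alpha_0-2)\max_{a\le i}\min_{b\ge i}\frac{X_a+\dots+X_b}{\alpha_a+\dots+\alpha_b+1}.
\]
For independent gamma errors $Z_j=G_j$, the factor $\alpha_0-2$ is omitted. With $k=2$, this gives the improved BSEEs in Examples 3.1.3 and 3.2.3 of \citet{GMb}.
\end{sexample}

\section{\textbf{Limits of Order Preserving Improvement}}\label{neg}

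We return to location parameters. Let $\preceq$ be a partial order on $\{1,\dots,k\}$, and let
\[
\Theta_{\preceq}=\{\bt:\theta_i\le\theta_j\text{ whenever }i\preceq j\}.
\]
Call $(\delta_1,\dots,\delta_k)$ \emph{safe} if it takes values in $\Theta_{\preceq}$ and $R_i(\bt,\delta_i)\le R_i(\bt,T_{ii})$ for all $i$ and all $\bt\in\Theta_{\preceq}$. A safe estimator need not be equivariant or monotone. We say that $\preceq$ is a \emph{disjoint union of chains} if the populations split into totally ordered groups, with members of different groups incomparable.

\begin{stheorem}\label{poset}
The following statements are equivalent.
\begin{itemize}
\item[(i)] The order $\preceq$ is a disjoint union of chains.
\item[(ii)] A safe estimator exists for every pdf of type (a) in Theorem \ref{suff} with finite marginals, and every loss satisfying (C1) and (C2).
\item[(iii)] A safe estimator exists for the loss $W(v)=I(|v|>1/10)$ whenever all $n_j=1$ and the errors are independent with log-concave pdfs.
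\end{itemize}
\end{stheorem}

\begin{proof}
Type (a) is preserved by relabelling and by taking marginals. So (i) implies (ii), by Theorem \ref{order} applied to each chain. Statement (iii) is a special case of (ii).

Suppose that (i) fails. Then comparability is not a transitive relation, so there are two incomparable elements that are both comparable with a third. Call them $1$, $2$ and $3$. Element $3$ lies either above both or below both. Changing the signs of all data and parameters reverses the order and leaves (iii) unchanged. We may therefore assume that $1\preceq3$ and $2\preceq3$.

Put $c=1/10$ and $\varepsilon=1/(4k)$. Take independent errors with pdfs
\[
\phi_1(z)=\phi_2(z)=e^{-z}I(z>0),\qquad \phi_3(z)=\tfrac12e^{z/2}I(z<0),
\]
and $\phi_j(z)=\tfrac{\varepsilon}{2}e^{-\varepsilon|z|}$ for $j>3$. The first three BLEEs are $X_1-c$, $X_2-c$ and $X_3+c$. The last of these is within $c$ of $\theta_3$ with probability $1-e^{-c}$. Suppose that $(\delta_1,\dots,\delta_k)$ is safe.

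Let $L=\{j:j\preceq2\}$. This set contains neither $1$ nor $3$. Define a proper prior as follows. Let $s$ have pdf $\tfrac{\varepsilon}{2}e^{-\varepsilon|s|}$, and let $s-t$ be an independent exponential variable with rate $\varepsilon$. Put $\theta_j=t$ for $j\in L$ and $\theta_j=s$ for $j\notin L$. Since $L$ is a lower set, this prior is concentrated on $\Theta_{\preceq}$.

The marginal pdf of $X$ is positive exactly when $x_3<x_1$. There the posterior pdf of $\theta_1=s$ is proportional to
\[
I(x_3<s<x_1)\,\exp\Big\{\frac s2-\varepsilon|s|-\varepsilon s-\varepsilon\!\!\sum_{j\notin L\cup\{1,3\}}\!\!|x_j-s|\Big\}
\int_{-\infty}^se^{\varepsilon t}\prod_{j\in L}\phi_j(x_j-t)\,dt .
\]
The exponent has slope at least $1/2-k\varepsilon>0$, and the integral is positive and non-decreasing in $s$. So the posterior pdf is strictly increasing on $(x_3,x_1)$. Among intervals of length $2c$, the interval $[x_1-2c,x_1]$ therefore has the largest posterior probability. It is the only such interval if $x_1-x_3>2c$.

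Thus $X_1-c$ is a Bayes estimator. The risk of $\delta_1$ is nowhere larger, so $\delta_1$ is also a Bayes estimator. Consequently
\[
\delta_1(x)=x_1-c\quad\text{for almost every $x$ with }x_1-x_3>2c .
\]
Exchanging the roles of $1$ and $2$ gives $\delta_2(x)=x_2-c$ for almost every $x$ with $x_2-x_3>2c$.

Now take $\bt=0$, so that $X_3<0$ almost surely. If $X_j>2c$ for $j=1$ or $j=2$, then almost surely $\delta_3\ge\delta_j=X_j-c>c$. Hence
\[
P_0(|\delta_3|\le c)\le(1-e^{-2c})^2\le4c^2=0.04<0.095<1-e^{-c}.
\]
So $\delta_3$ has larger risk than $X_3+c$ at $\bt=0$, a contradiction. Thus (iii) fails.
\end{proof}

The last example shows that (A1) cannot be dropped from the equivariant construction, even for two independent populations.

\begin{sexample}
Let $Z_1$ and $-Z_2$ be independent with common pdf $\phi(y)=\frac12e^{-y}+e^{-2y}$, $y>0$. Let $W(v)=I(|v|>c)$ with $0<2c<\log(3/2)$. The BLEEs are $X_1-c$ and $X_2+c$, and they violate the order with positive probability. We show that no ordered pair of equivariant estimators is as good in both components.

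Give $\lambda=\theta_2-\theta_1$ the standard exponential prior. Then $-Z_2-\lambda$ has pdf
\[
g(y)=\tfrac14e^{-y}+\tfrac13e^{-2y}\quad(y\ge0),\qquad g(y)=g(0)e^{y}\quad(y<0).
\]
Given $X_1-X_2=d$, the pdf of $Z_1$ is proportional to $\phi(y)g(d-y)$, $y>0$. For $0<y<2c$, $v>0$ and all real $t$,
\[
\frac{\phi(y+v)}{\phi(y)}<\frac{g(v)}{g(0)}\le\frac{g(t+v)}{g(t)} .
\]
The first two ratios have the form $(e^{-v}+\kappa e^{-2v})/(1+\kappa)$, with $\kappa=2e^{-y}>4/3$ and $\kappa=4/3$ respectively. This gives the first inequality. The second holds because $g$ is increasing on $(-\infty,0]$, and is decreasing and log-convex on $[0,\infty)$.

Taking $t=d-y-v$ shows that $[0,2c]$ is the unique interval of length $2c$ with the largest conditional probability for $Z_1$. So any equivariant estimator of $\theta_1$ that is as good as $X_1-c$ on $\Theta_0$ equals $X_1-c$ almost everywhere. By symmetry, the same holds for $X_2+c$.
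\end{sexample}

\section{\textbf{Concluding Remarks}}\label{end}

Under (A1) and (A2), a simple order on any number of location/scale parameters can be imposed without increasing the risk of any component. Beyond disjoint unions of chains, this is impossible in general, even for independent log-concave errors.

Some questions remain. Our assumptions exclude models in which a pooled estimator decreases in one of the observations, such as the bivariate normal model with $\rho\sigma_2>\sigma_1$ treated by \citet{GMb}. We do not know whether \eqref{LR} alone guarantees a safe estimator when $k\ge4$. The negative part of Theorem \ref{poset} uses a zero--one loss, so more orders may allow a safe estimator if only squared error is considered. Finally, we make no claim that the estimators \eqref{maxmin} are admissible.

\end{document}
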